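# On the Strength of Conflict-Driven Solving for Hybrid MKNF: Tractable Ontologies Effectively Simulate All Proof Systems with Quasi-Polynomial Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conflict-driven solver for Hybrid MKNF Knowledge Bases (HMKNF-KBs) resolves nogoods, some of which come from an ontology reasoner. This paper determines how strong such reasoning can be when the reasoner runs in polynomial time. For every propositional proof system, we construct a fixed $\mathcal{ALCIF}$ ontology, with polynomial-time entailment of ground atoms, over which resolution on the completion nogoods effectively simulates that system. The simulation re-encodes a formula as a tight normal rule base, given a bound on the size of its proof but not the proof itself. Its overhead is $n^{O(\log n)}$. It follows that native refutations of normal HMKNF-KBs over all tractable ontologies can be matched, at quasi-polynomial cost, by translation to one refutation system for an NP problem if and only if some disjoint NP pair is complete under quasi-polynomial reductions. Without learning the situation is different: tree-like native refutations can be found in time quasi-polynomial in their size.

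## 1 Introduction

Many applications need both the default conclusions of a rule language and the open-world vocabulary of an ontology. Hybrid MKNF Knowledge Bases (Motik and Rosati 2010) give the two a common semantics. Computing their models was first approached by DPLL search (Killen and You 2021). Kinahan, Killen, Wan and You (2024) then supplied the nogoods for a *native* conflict-driven solver, in the style of Gebser et al. (2012). Its distinctive ingredient is a family of *entailment nogoods*, which record answers of an ontology reasoner.

The alternative to a native solver is a translation to an existing one. Kinahan et al. leave the comparison open, taking the translation to dl-programs (Eiter and Šimkus 2015) as their example. That translation still consults the ontology reasoner during search. Behind the comparison lies a more basic question: how much deductive strength does the reasoner contribute?

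For the polynomial ontologies that Kinahan et al. focus on, one might expect it to contribute little. With normal rules, model existence is in NP and so reduces to SAT. Each entailment nogood is checkable in polynomial time. The solver introduces no variables during search, and its only inference rule is resolution.

We show that no propositional proof system is beyond the reach of this combination. Let $Q$ be any such system, for instance Extended Frege. There is a tractable ontology $\mathcal O_Q$ with the following property. A formula $\varphi$ and a bound $\ell$ can be converted in quasi-polynomial time into a tight normal rule base, which has an MKNF model over $\mathcal O_Q$ exactly when $\varphi$ is satisfiable. If $\varphi$ has a $Q$-refutation of size at most $\ell$, then the completion nogoods have a resolution refutation of quasi-polynomial size. This result is unconditional.

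It also determines when one solver can replace native solving. Allow arbitrary quasi-polynomial translations, which may be designed separately for each ontology and may rewrite the whole knowledge base. A single target matches native refutations over all tractable ontologies exactly when there is a disjoint NP pair that is complete under quasi-polynomial reductions. This is the quasi-polynomial form of a problem of Razborov (1994), whose usual form is conjectured to have a negative answer (Pudlák 2017).

The idea is to make a nogood spell out the $Q$-refutation, so that the reasoner can check it. The obstacle is monotonicity: the reasoner must also recognize every superset of that nogood as inconsistent. We first overcome this with a list-recoverable code, and then realize the resulting monotone function by an ontology. Next we show that polynomially many of its entailment nogoods form a weak pigeonhole formula. We close with the consequences for solving and with related and future work. All results concern the existence of short refutations or worst-case running time, and the ontologies are built for the purpose.

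## 2 Preliminaries

**Hybrid MKNF Knowledge Bases:**

An HMKNF-KB $\mathcal K=(\mathcal P,\mathcal O)$ pairs a finite rule base with a first-order ontology. Throughout, rules are ground and *normal*: a rule $r$ has one head atom $head(r)$, positive body atoms $body^+(r)$, and default-negated body atoms $body^-(r)$. Distinct constants may denote equal objects.

Let $\mathbf{KA}(\mathcal K)$ be the set of atoms of $\mathcal P$, and $\mathbf{KA}(\mathcal O)$ the set of those whose predicate occurs in $\mathcal O$. When equality is present, we place every atom with arguments in $\mathbf{KA}(\mathcal O)$, so that the remaining atoms never interact with the ontology. For a set $S$ of atoms, $OB_{\mathcal O,S}$ is the first-order theory $\mathcal O\cup S$.

Given $\hat I\subseteq\mathbf{KA}(\mathcal K)$, call $J\subseteq\mathbf{KA}(\mathcal K)$ *closed for $\hat I$* if it contains

- $head(r)$, whenever $body^+(r)\subseteq J$ and $body^-(r)\cap\hat I=\emptyset$, and
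- every atom of $\mathbf{KA}(\mathcal K)$ entailed by $OB_{\mathcal O,J}$.

We use the semantics only through its fixpoint characterization (Motik and Rosati 2010): *$\hat I$ is induced by an MKNF model if and only if $OB_{\mathcal O,\hat I}$ is consistent and $\hat I$ is the least set closed for $\hat I$.*

The dependency graph of Kinahan et al. has an edge from the head of each rule to each of its positive body atoms. It requires an ontology edge out of $p$ only if some consistent $OB_{\mathcal O,S}$ with $S\subseteq\mathbf{KA}(\mathcal O)\setminus\{p\}$ entails $p$. If the graph is acyclic, $\mathcal K$ is *tight*.

**Definition 1.** An ontology $\mathcal O$ is *tractable* if $OB_{\mathcal O,S}\models p$ is decidable in polynomial time, where the input is a finite set $S$ of ground atoms and $p$ is a ground atom or $\bot$.

Our ontologies are TBoxes in $\mathcal{ALCIF}$, the extension of $\mathcal{ALC}$ by inverse and functional roles.

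**Nogoods and Native Refutations:**

A nogood is a set of literals $\mathbf Tv$ or $\mathbf Fv$ that must not hold together. We identify it with the clause of their complements. For a set $S$, write $\mathbf TS=\{\mathbf Ts\mid s\in S\}$, and likewise $\mathbf FS$.

The variables are the atoms, $\bot$, the bodies $\beta(r)=\mathbf T\,body^+(r)\cup\mathbf F\,body^-(r)$, and $\beta_{\mathcal O}(p)$ for $p\in\mathbf{KA}(\mathcal O)\cup\{\bot\}$. For normal rules, the *completion nogoods* of Kinahan et al. are $\{\mathbf T\bot\}$ and the following.

- *Rule:* $\{\mathbf F\,head(r),\mathbf T\beta(r)\}$.
- *Conjunction:* $\{\mathbf F\beta\}\cup\beta$ and $\{\mathbf T\beta,\overline\sigma\}$, for each body $\beta$ and $\sigma\in\beta$.
- *Support:* $\{\mathbf Tp\}\cup\{\mathbf F\beta(r)\mid head(r)=p\}$, with $\mathbf F\beta_{\mathcal O}(p)$ added if $p\in\mathbf{KA}(\mathcal O)$.
- *Saturation:* $\{\mathbf Fp,\mathbf T\beta_{\mathcal O}(p)\}$.
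- *Positive entailment:* $\{\mathbf F\beta_{\mathcal O}(p)\}\cup\mathbf TS$, if $OB_{\mathcal O,S\setminus\{p\}}\models p$.
- *Negative entailment:* $\{\mathbf T\beta_{\mathcal O}(p)\}\cup\mathbf FS$, if $p\neq\bot$ and $OB_{\mathcal O,\mathbf{KA}(\mathcal O)\setminus(S\cup\{p\})}\not\models p$.

Here $S$ ranges over subsets of $\mathbf{KA}(\mathcal O)$. The *loop nogoods* are
$$\{\mathbf Tp\}\cup\{\mathbf F\beta(r)\mid head(r)\in L,\ body^+(r)\cap L=\emptyset\}\cup\mathbf FS,$$
where $p\in L\subseteq\mathbf{KA}(\mathcal K)$ and $OB_{\mathcal O,\mathbf{KA}(\mathcal O)\setminus(S\cup L)}$ entails no atom of $L\cap\mathbf{KA}(\mathcal O)$. This family contains that of Kinahan et al., who require $L$ to be a loop and $\bigvee L$ not to be entailed. Theorems 1–4 hold with either family, since our construction uses no loop nogoods.

**Definition 2.** A *native refutation* of $\mathcal K$ is a resolution refutation of its completion and loop nogoods. Each initial nogood is annotated with its parameters.

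We allow weakening, which can be removed without adding steps. Resolution size is the standard measure for conflict-driven search with restarts and ideal choices (Pipatsrisawat and Darwiche 2011; Robere et al. 2018).

**Lemma 1.** *A knowledge base with an MKNF model has no native refutation. For a fixed tractable ontology, model existence is in NP and native refutations are checkable in polynomial time.*

*Proof.* Let $\hat I$ be induced by a model. Evaluate atoms and bodies in $\hat I$, make $\bot$ false, and make $\beta_{\mathcal O}(p)$ true exactly when $OB_{\mathcal O,\hat I\setminus\{p\}}\models p$. Since $\hat I$ is closed and consistent, and entailment is monotone, no rule, conjunction, saturation or entailment nogood is violated. A violated support or loop nogood would make the smaller set $\hat I\setminus\{p\}$ or $\hat I\setminus L$ closed for $\hat I$. Finally, least closed sets and all side conditions are computable with polynomially many entailment tests. ∎

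**Refutation Systems and Disjoint NP Pairs:**

A *refutation system* $Q$ consists of a set $Sat_Q\in\mathrm{NP}$ and a polynomial-time relation "$\pi$ refutes $z$", such that no member of $Sat_Q$ has a refutation. Any sound solver for an NP problem gives one, with its runs as refutations. A *propositional proof system* is a refutation system for CNF satisfiability that refutes every unsatisfiable CNF. By Lemma 1, each tractable $\mathcal O$ gives a system $\mathrm{Nat}(\mathcal O)$, whose inputs are rule bases and whose refutations are native refutations.

*Quasi-polynomial* means $2^{(\log n)^{O(1)}}$. The next notion is the quasi-polynomial version of that of Pitassi and Santhanam (2010). It is transitive.

**Definition 3.** $Q'$ *effectively simulates* $Q$ if there is a map $\tau(z,1^\ell)$, computable in quasi-polynomial time, such that

1. $\tau(z,1^\ell)\in Sat_{Q'}$ if and only if $z\in Sat_Q$, and
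2. if $z$ has a $Q$-refutation of size at most $\ell$, then $\tau(z,1^\ell)$ has a $Q'$-refutation of size quasi-polynomial in $|z|+\ell$.

A *disjoint NP pair* $(A,B)$ consists of two disjoint sets in NP. An algorithm *separates* it if it accepts all of $A$ and rejects all of $B$. A *reduction* to $(A',B')$ maps $A$ into $A'$ and $B$ into $B'$. A pair is *qp-complete* if every disjoint NP pair reduces to it in quasi-polynomial time. The *canonical pair* of $Q$ (Razborov 1994) is
$$\big(\{(z,1^\ell)\mid z\text{ has a }Q\text{-refutation of size}\le\ell\},\ \{(z,1^\ell)\mid z\in Sat_Q\}\big).$$

## 3 Monotone Functions from Disjoint NP Pairs

Fix a disjoint NP pair $(A,B)$. For an input $w$, choose $n\ge2$, polynomial in $|w|$, that exceeds the length of $w$ and of its possible witnesses. Pad all of these strings to length $n$ with a suffix $10\cdots0$. For $u,a\in\{0,1\}^n$, call $a$ an *$A$-witness for $u$* if $u$ pads some $w$ and $a$ pads a witness of $w\in A$. Define *$B$-witnesses* likewise. Both relations are decidable in polynomial time, and no $u$ has witnesses of both kinds.

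We want $B$-witnesses to become MKNF models and $A$-witnesses to become nogoods.

**Example 1.** Supply facts $d_{j,0}$ and $d_{j,1}$ for $j\le n$, and declare $\{d_{1,a_1},\dots,d_{n,a_n}\}$ inconsistent whenever $a$ is an $A$-witness. Such a nogood is easy to check. However, the set of all $2n$ facts is then inconsistent when $w\in A$, and must be consistent when $w\in B$. The reasoner would have to separate the pair on its own.

We therefore need an encoding in which every set of atoms either contains few candidate $A$-witnesses or leaves room for few candidate $B$-witnesses.

### 3.1 A Code

Let $q$ be the least prime above $4(48n)^9$, and let $\mathbb F=\mathbb F_q$. Put
$$I=\mathbb F^2,\qquad m=|I|,\qquad \Sigma=\mathbb F^4=I\times I,\qquad U=I\times\Sigma .$$
For a map $E:\{0,1\}^n\to\Sigma^I$ and $t\in\Sigma$, define the shifted graph
$$G(a,t)=\{(i,E(a)_i+t)\mid i\in I\}\subseteq U.$$
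There are $m$ positions and $m^2$ shifts. In Section 5 they will be the holes and the pigeons.

**Lemma 2.** *There is a map $E$, computable in time polynomial in $n$, with the following property. Given $S\subseteq U$ with $|S|\le|U|/2$, all pairs $(a,t)$ with $G(a,t)\subseteq S$ can be listed in time polynomial in $n$.*

We concatenate the code of Parvaresh and Vardy (2005), analysed as in Guruswami et al. (2009), with a pairwise independent sampler.

*Proof.* Let $h=\lfloor q/(24n)\rfloor$. Then $8nh\le q/3$ and $h^9\ge q^9/(48n)^9>4q^8$. Compute an irreducible $\mu\in\mathbb F[Y]$ of degree $n$, which takes deterministic time polynomial in $q$ and $n$ (Shoup 1990). Let $F_a\in\mathbb F[Y]$ be the polynomial of degree below $n$ with coefficient string $a$. For $0\le j\le7$, let $F_{a,j}=F_a^{h^j}\bmod\mu$. Define
$$E(a)_{(y,\lambda)}=\big(F_{a,0}(y),\dots,F_{a,3}(y)\big)+\lambda\big(F_{a,4}(y),\dots,F_{a,7}(y)\big).$$
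By trying all shifts of $S$, it suffices to treat $t=0$.

For $y\in\mathbb F$, let $S_y=\{(\lambda,c)\mid((y,\lambda),c)\in S\}$. Call $y$ *light* if $|S_y|\le\frac34q^5$. Since $|S|\le q^6/2$, at least $q/3$ values are light. Let
$$W=\{(y,\sigma,\sigma')\in\mathbb F\times\Sigma^2\mid y\text{ is light and }(\lambda,\sigma+\lambda\sigma')\in S_y\text{ for all }\lambda\}.$$

Fix a light $y$ and choose $\sigma,\sigma'$ uniformly. The values $\sigma+\lambda\sigma'$ are uniform and pairwise independent. Let $\xi$ count the $\lambda$ with $(\lambda,\sigma+\lambda\sigma')\notin S_y$. Then $\mathbb E\xi\ge q/4$ and $\operatorname{Var}\xi\le\mathbb E\xi$, so Chebyshev's inequality gives $\Pr[\xi=0]\le4/q$. Hence $|W|\le4q^8<h^9$.

By linear algebra, find a nonzero polynomial $R(Y,Y_0,\dots,Y_7)$, of degree below $h$ in each variable, that vanishes on $W$. Divide out all factors $\mu(Y)$. The result still vanishes on $W$, because $\mu$ has no root in $\mathbb F$.

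Suppose $G(a,0)\subseteq S$. Then $R(Y,F_{a,0},\dots,F_{a,7})$ vanishes at every light $y$. Its degree is below $8nh\le q/3$, so it is the zero polynomial. Thus, in the field $\mathbb F[Y]/(\mu)$, the element $F_a$ is a root of
$$R^*(Z)=R(Y,Z,Z^h,\dots,Z^{h^7})\bmod\mu .$$
Distinct monomials in $Y_0,\dots,Y_7$ give distinct powers of $Z$, and $\mu$ does not divide $R$. So $R^*$ is nonzero, of degree below $h^8$. Its roots can be found deterministically in time polynomial in $q$, $n$ and $h^8$ (Berlekamp 1970). We test each root directly. ∎

### 3.2 The Function

**Definition 4.** For $u\in\{0,1\}^n$, define $f_u:2^U\to\{0,1\}$ as follows.

- If $|S|\le|U|/2$, then $f_u(S)=1$ exactly when $G(a,t)\subseteq S$ for some $t\in\Sigma$ and some $A$-witness $a$ for $u$.
- If $|S|>|U|/2$, then $f_u(S)=0$ exactly when $G(b,0)\cap S=\emptyset$ for some $B$-witness $b$ for $u$.

**Lemma 3.** *Each $f_u$ is monotone, and $f_u(S)$ is computable from $u$ and $S$ in polynomial time.*

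*Proof.* To compute the value, apply Lemma 2 to $S$ in the first case and to $U\setminus S$ in the second. Then check the listed candidates.

Let $S\subseteq S'$ and $f_u(S)=1$. If both sets fall under the same case, then $f_u(S')=1$ by definition. Otherwise $S$ falls under the first case, so $u$ has an $A$-witness. It therefore has no $B$-witness, and again $f_u(S')=1$. ∎

The algorithm for $f_u$ makes no use of the disjointness of $A$ and $B$. Disjointness enters only through monotonicity, which is the property that an entailment nogood relies on.

We collect these functions into one language $\mathcal M$. Consider strings $u\,u'\,\chi_S$ of length $N=2n+|U|$, where $u,u'\in\{0,1\}^n$ and $\chi_S$ is the characteristic string of $S\subseteq U$. The length determines $n$. Membership is decided by the first applicable case.

1. If $u_j=u'_j=0$ for some $j$, the string is not in $\mathcal M$.
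2. If $u_j=u'_j=1$ for some $j$, it is in $\mathcal M$.
3. Otherwise $u'$ is the complement $\bar u$, and the string is in $\mathcal M$ exactly when $f_u(S)=1$.

Strings of other lengths are excluded. Then $\mathcal M\in\mathrm P$, and $\mathcal M$ is *monotone*: changing a $0$ to a $1$ preserves membership.

## 4 Tractable Ontologies

We now express a monotone language by one ontology. The ontology must be tractable on all sets of atoms, including those that encode nothing meaningful. We use techniques of Lutz and Wolter (2017) for checking grid cells and for hiding auxiliary concepts from the data.

**Lemma 4.** *Let $\mathcal M\in\mathrm P$ be monotone. There is a tractable $\mathcal{ALCIF}$ TBox $\mathcal O$, with a concept name $X$, such that the following holds. For each $N\ge1$, one can compute in time polynomial in $N$ constants $o_1,\dots,o_N$ and a set $D_N$ of ground atoms not mentioning $X$, satisfying:*

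1. *For $v\in\{0,1\}^N$, the theory $\mathcal O\cup D_N\cup\{X(o_j)\mid v_j=1\}$ is inconsistent if and only if $v\in\mathcal M$.*
2. *If $S\cup\{p\}\subseteq D_N\cup\{X(o_1),\dots,X(o_N)\}$, and $OB_{\mathcal O,S}$ is consistent and entails $p$, then $p\in S$.*

*Proof.* **An automaton.** We first present $\mathcal M$ by a trellis automaton (Culik et al. 1984). Take a one-tape machine for $\mathcal M$, with blank $\#$, whose running time is a polynomially bounded function $T(N)\ge N$ of the input length alone, and which halts on the first input cell. View it as a cellular automaton of radius one. The first step, counted in $T$, marks the input symbols and places the head on the leftmost one. After halting, nothing changes.

For a nonempty word $\omega$ over $\{0,1,\#\}$, let $\Delta(\omega)$ record three things:

- the contents of its middle cell after $k$ steps if $|\omega|=2k+1$, or of its two middle cells after $k$ steps if $|\omega|=2k+2$;
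- the state reached on $\omega$ by a finite automaton for $\#^+\{0,1\}^+\#^+$;
- its last letter.

The values of $\Delta$ lie in a finite set $Z$. There is a function $\delta:Z^2\to Z$ such that, for $|\omega|\ge2$,
$$\Delta(\omega)=\delta\big(\Delta(\omega\text{ without its last letter}),\ \Delta(\omega\text{ without its first letter})\big).$$
Call a value *accepting* if the finite automaton accepts and a single cell is recorded, carrying the head in the accepting state. The words with accepting value form the language
$$\mathcal L=\{\#^k\,v\,\#^{k+1-|v|}\mid v\in\mathcal M,\ |v|\ge1,\ k\ge T(|v|)\}.$$
It is closed under changing a $0$ to a $1$.

**The TBox.** We use concept names $\mathit{Pad}$, $\mathit{Bit}$, $X$ and roles $\mathsf l$, $\mathsf r$, $\mathsf s$. There are auxiliary concepts $H_z$ for $z\in Z$, and two more, $H'$ and $H''$. Each auxiliary concept $H$ abbreviates $\exists\mathsf s_H.\forall\mathsf s.\bot$, where $\mathsf s_H$ is a role of its own. Put $\mathit{Leaf}=\mathit{Pad}\sqcup\mathit{Bit}$ and
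$$\mathit{Cell}=(\exists\mathsf l.\mathit{Leaf}\sqcap\exists\mathsf r.\mathit{Leaf})\sqcup\bigsqcup_C(\exists\mathsf l.\exists\mathsf r.C\sqcap\exists\mathsf r.\exists\mathsf l.C).$$
Here $C$ ranges over four *colours*, the conjunctions of $H'$ or $\neg H'$ with $H''$ or $\neg H''$. The axioms are:

- (O1) $\mathsf l$, $\mathsf r$ and their inverses are functional.
- (O2) $\mathit{Pad}\sqcap\mathit{Bit}\sqsubseteq\bot$ and $\mathit{Leaf}\sqcap(\exists\mathsf l.\top\sqcup\exists\mathsf r.\top)\sqsubseteq\bot$.
- (O3) $\mathit{Pad}\sqsubseteq H_{\Delta(\#)}$, $\ \mathit{Bit}\sqcap X\sqsubseteq H_{\Delta(1)}$, and $\mathit{Bit}\sqcap\neg X\sqsubseteq H_{\Delta(0)}$.
- (O4) $\mathit{Cell}\sqcap\exists\mathsf l.H_z\sqcap\exists\mathsf r.H_{z'}\sqsubseteq H_{\delta(z,z')}$, for $z,z'\in Z$.
- (O5) $H_z\sqsubseteq\bot$, for accepting $z$.

**Tractability.** Let $S$ and a query atom be given. Identify their constants as forced by (O1) and by any equalities in $S$. Let $\mathfrak S$ be the resulting structure, in which just the images of the atoms of $S$ hold. It maps homomorphically into every model of $OB_{\mathcal O,S}$. If $\mathfrak S$ violates (O2), there is no model. Assume it does not.

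Call an element $e$ of $\mathfrak S$ a *cell* if $\mathsf l(e)$ and $\mathsf r(e)$ are both leaves, or if $\mathsf r(\mathsf l(e))$ and $\mathsf l(\mathsf r(e))$ exist and are equal. Assign words to elements inductively.

- A leaf has word $\#$ if it is in $\mathit{Pad}$. Otherwise it has word $1$ or $0$, according to whether it is in $X$.
- If $e$ is a cell whose two successors have words, then $\omega(e)$ is $\omega(\mathsf l(e))$ followed by the last letter of $\omega(\mathsf r(e))$.

In the second case, $\omega(\mathsf r(e))$ is $\omega(e)$ without its first letter. This is clear when both successors are leaves. Otherwise neither is a leaf, by (O2), and by induction their words overlap in the word of their common successor. Therefore
$$\Delta(\omega(e))=\delta\big(\Delta(\omega(\mathsf l(e))),\Delta(\omega(\mathsf r(e)))\big),$$
and all these values are computable in polynomial time. We claim that $OB_{\mathcal O,S}$ is inconsistent exactly when one of them is accepting.

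Suppose $\omega(e)\in\mathcal L$, and let $\eta$ be the homomorphism into some model. Recompute the words with $X$ replaced by its preimage under $\eta$, and call them $\omega'$. This can only change zeros to ones, so $\omega'(e)\in\mathcal L$. The colours cover the model, so $\eta$ maps cells into $\mathit{Cell}$. Induction with (O3) and (O4) now gives $\eta(e)\in H_{\Delta(\omega'(e))}$, contradicting (O5).

Conversely, suppose no value is accepting. Let $H_z$ consist of the elements whose word has value $z$. Join $\mathsf r(\mathsf l(e))$ to $\mathsf l(\mathsf r(e))$ whenever both exist and differ. By injectivity this graph has degree at most two, so $H'$ and $H''$ can be chosen to colour it properly. Then $\mathit{Cell}$ holds exactly of the cells, and all axioms hold.

It remains to give the abbreviations these extensions. Add one element $*$, which belongs to no concept name and has no successors. Make it an $\mathsf s$-successor of every old element, and an $\mathsf s_H$-successor of exactly the intended members of $H$. Only $*$ satisfies $\forall\mathsf s.\bot$, so every abbreviation has its intended extension. The element $*$ satisfies no left-hand side of an inclusion. We have a model, which proves the claim.

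This model adds no atoms on the elements of $\mathfrak S$. Hence a consistent $OB_{\mathcal O,S}$ entails just the ground atoms true in $\mathfrak S$, and $\mathcal O$ is tractable.

**The data.** Write $T=T(N)$. The constants of $D_N$ are the intervals $[i,j]$ with $1\le i\le j\le2T+1$. For $i<j$, it asserts $\mathsf l([i,j],[i,j-1])$ and $\mathsf r([i,j],[i+1,j])$. The singletons $o_j=[T+j,T+j]$, for $1\le j\le N$, are in $\mathit{Bit}$. All other singletons are in $\mathit{Pad}$.

No constants are identified, which gives (2). The words of the elements are the factors of $\#^Tv\#^{T+1-N}$. One of them is in $\mathcal L$ exactly when $v\in\mathcal M$, which gives (1). ∎

## 5 Short Native Refutations

### 5.1 Pigeonhole Clauses

Maciel, Pitassi and Woods (2002), building on Paris, Wilkie and Woods (1988), refute the weak pigeonhole formula using conjunctions of logarithmic size. We give their argument in the form that we need, with a variable for each conjunction as in Atserias and Bonet (2004).

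Let $|I|=m\ge2$ and $k=\lceil\log_2m\rceil$. Take variables $z_{i,t}$ for $i\in I$ and $t\in I\times I$. A *term* is a set $T$ of at most $k$ of them, and each term has a further variable $e_T$. Consider these clauses:

- (W1) $\bigvee_{i\in I}z_{i,t}$, for each $t$;
- (W2) $\neg z_{i,t}\vee\neg z_{i,t'}$, for each $i$ and $t\ne t'$;
- (W3) $e_T\vee\bigvee_{z\in T}\neg z$ for each term $T$, and $\neg e_T\vee z$ for each $z\in T$.

**Lemma 5.** *The clauses (W1)–(W3) have a resolution refutation with $m^{O(\log m)}$ steps.*

*Proof.* There are $V\le(m^3+1)^k$ terms. For a set $\mathcal D$ of terms, write $[\mathcal D]=\bigvee_{T\in\mathcal D}e_T$. Terms $T,T'$ *clash* if $z_{i,t}\in T$ and $z_{i,t'}\in T'$ for some $i$ and $t\ne t'$. In that case $\neg e_T\vee\neg e_{T'}$ follows in two steps. For $|T|<k$, the clause
$$\neg e_T\vee\neg z\vee e_{T\cup\{z\}}\tag{1}$$
follows from (W3) in at most $k$ steps.

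For $0\le d\le k$, a *$d$-system* consists of a set $J\subseteq I$ with $|J|\le2^d$, and sets $\mathcal D_{j,i}$ of terms of size at most $k-d$, for $j\in J$ and $i\in I$. We require that each term of $\mathcal D_{j,i}$ clash with each term of $\mathcal D_{j,i'}$ when $i\ne i'$. The *$i$-th clause* of the system is $\bigvee_{j\in J}[\mathcal D_{j,i}]$. By induction on $d$, we bound the number $R_d$ of steps needed to refute these clauses together with (W1)–(W3).

If $J$ is empty, so are the clauses. If $J=\{j\}$, fix $i\ne i'$. Resolve the $i'$-th clause with the clash clauses to get $\neg e_T$ for every $T\in\mathcal D_{j,i}$. Then refute the $i$-th clause. Thus $R_0=O(V^2)$.

Let $d\ge1$. For $j\in J$ and $t\in I\times I$, put
$$\mathcal D'_{j,t}=\{T\cup\{z_{i,t}\}\mid i\in I,\ T\in\mathcal D_{j,i}\},\qquad C_t=\bigvee_{j\in J}[\mathcal D'_{j,t}].$$
For $t\ne t'$, every term of $\mathcal D'_{j,t}$ clashes with every term of $\mathcal D'_{j,t'}$. If they come from different indices $i$, they inherit a clash. If they come from the same index, the added variables clash. The $i$-th clause and (1) yield $\neg z_{i,t}\vee C_t$, and (W1) then yields $C_t$.

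Partition $J$ into $J_0$ and $J_1$, each of size at most $2^{d-1}$, and write $t=(g,i)$. The sets
$$\mathcal D''_{j,g}=\bigcup_{i\in I}\mathcal D'_{j,(g,i)}\qquad(j\in J_1,\ g\in I)$$
form a $(d-1)$-system. Call its $g$-th clause $B_g$.

For fixed $g$, the sets $\mathcal D'_{j,(g,i)}$, with $j\in J_0$ and $i\in I$, also form a $(d-1)$-system. The disjunction of its $i$-th clause with $B_g$ is a weakening of $C_{(g,i)}$. Running its refutation with $B_g$ as a side clause therefore derives $B_g$. Once every $B_g$ is derived, we refute the system on $J_1$. Hence
$$R_d\le(m+1)R_{d-1}+(mV)^{O(1)},$$
and $R_k=m^{O(\log m)}$.

Finally, take $J=I$, with $\mathcal D_{i,i}=\{\emptyset\}$ and all other sets empty. This is a $k$-system, and each of its clauses is the clause $e_\emptyset$ of (W3). ∎

### 5.2 The Rule Base

Apply Lemma 4 to the language $\mathcal M$ of Section 3.2, obtaining $\mathcal O$. Given $w$, let $u\in\{0,1\}^n$ be its padding and let $N=2n+|U|$. For $(i,c)\in U$, write $y_{i,c}$ for the atom $X(o_j)$, where $j$ is the position of the bit for $(i,c)$ in a string $u\,u'\,\chi_S$. Let $x_{i,c}$ and $d_T$ be new atoms without arguments.

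**Definition 5.** The rule base $\mathcal P_w$ consists of:

- (R1) the facts $D_N$, and the fact $X(o_j)$ for each $j\le2n$ at which $u\bar u$ has a $1$;
- (R2) $x_{i,c}\leftarrow\{\neg x_{i,c'}\mid c'\in\Sigma\setminus\{c\}\}$, for $(i,c)\in U$;
- (R3) $y_{i,c}\leftarrow\neg x_{i,c}$, for $(i,c)\in U$;
- (R4) $d_T\leftarrow T$, for each set $T$ of at most $\lceil\log_2m\rceil$ atoms $x_{i,c}$.

The rules (R2) guess a word in $\Sigma^I$, and (R3) shows the ontology the complement of its graph. The rules (R4) serve only to provide body variables.

**Theorem 1.** *For every disjoint NP pair $(A,B)$, there are a tractable $\mathcal{ALCIF}$ ontology $\mathcal O$ and a map $w\mapsto\mathcal P_w$, computable in time $2^{O(\log^2|w|)}$, such that $\mathcal K_w=(\mathcal P_w,\mathcal O)$ has the following properties.*

1. *$\mathcal K_w$ is normal and tight.*
2. *$\mathcal K_w$ has an MKNF model if and only if $w\in B$.*
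3. *If $w\in A$, then $\mathcal K_w$ has a native refutation of size $2^{O(\log^2|w|)}$. It uses no loop nogoods and polynomially many entailment nogoods.*

*Proof.* The rules (R1)–(R3) have polynomial size, and there are $m^{O(\log m)}$ rules (R4). This gives the time bound.

(1) By Lemma 4(2), there are no ontology edges. All rule edges lead from an atom $d_T$ to an atom $x_{i,c}$.

(2) By Lemma 4(2), entailment adds nothing to a consistent subset of $\mathbf{KA}(\mathcal K_w)$. So the sets induced by MKNF models are the answer sets of $\mathcal P_w$ that are consistent with $\mathcal O$.

There is exactly one answer set for each $g\in\Sigma^I$. It contains the atoms $x_{i,g_i}$, and the atoms $y_{i,c}$ for $(i,c)$ in
$$S_g=U\setminus\{(i,g_i)\mid i\in I\}.$$
By Lemma 4(1), it is consistent with $\mathcal O$ exactly when $f_u(S_g)=0$. Since $|S_g|>|U|/2$, this means that $g=E(b)$ for some $B$-witness $b$.

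(3) Let $a$ be an $A$-witness for $u$, and write
$$z_{i,t}=x_{i,E(a)_i+t}.$$
This only permutes the names of the $x$-atoms. We derive (W1)–(W3).

Take $e_T$ to be the body variable of the rule $d_T\leftarrow T$. Its conjunction nogoods are (W3).

The atom $x_{i,c}$ lies outside $\mathbf{KA}(\mathcal O)$ and heads a single rule $r$. Its support nogood is thus $\neg x_{i,c}\vee\beta(r)$. Resolving with the conjunction nogood $\neg\beta(r)\vee\neg x_{i,c'}$ gives (W2).

The rule and conjunction nogoods yield each fact of (R1) as a unit clause. They also yield $x_{i,c}\vee y_{i,c}$ for each $(i,c)\in U$.

Fix $t\in\Sigma$. Since $|G(a,t)|=m\le|U|/2$, we have $f_u(G(a,t))=1$. Let $S_t$ consist of the facts (R1) and the atoms $y_{i,c}$ with $(i,c)\in G(a,t)$. By Lemma 4(1), $OB_{\mathcal O,S_t}$ is inconsistent. Therefore
$$\{\mathbf F\beta_{\mathcal O}(\bot)\}\cup\mathbf TS_t$$
is a positive entailment nogood. Resolve it with the saturation nogood for $\bot$, with $\{\mathbf T\bot\}$, with the facts, and with the clauses $x_{i,c}\vee y_{i,c}$. What remains is $\bigvee_iz_{i,t}$, which is (W1).

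We have used $m^2$ entailment nogoods, and Lemma 5 completes the refutation. ∎

Applied to canonical pairs, this gives the main result.

**Theorem 2.** *For every refutation system $Q$, and in particular every propositional proof system, there is a tractable $\mathcal{ALCIF}$ ontology $\mathcal O_Q$ such that $\mathrm{Nat}(\mathcal O_Q)$ effectively simulates $Q$. The knowledge bases produced are normal and tight. On input $(z,1^\ell)$, the translation time and the refutation size are bounded by $2^{O(\log^2(|z|+\ell))}$.*

*Proof.* Apply Theorem 1 to the canonical pair of $Q$, and let $\tau(z,1^\ell)=\mathcal P_{(z,1^\ell)}$. Parts (2) and (3) of that theorem are the two conditions of Definition 3. ∎

## 6 Conflict-Driven Solving

### 6.1 Native Solving and Translation

Say that a refutation system *replaces native solving* if it effectively simulates $\mathrm{Nat}(\mathcal O)$ for every tractable $\mathcal O$. Both the translation and its overhead may depend on $\mathcal O$. The translation sees the entire rule base and need not preserve any of its structure.

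A propositional proof system is *closed under adding clauses* if, whenever $\varphi$ has a refutation of size $\ell$, every $\varphi\wedge\psi$ has one of size polynomial in $\ell+|\varphi\wedge\psi|$. Resolution, cutting planes and Extended Frege have this property.

**Theorem 3.** *A propositional proof system closed under adding clauses replaces native solving if and only if its canonical pair is qp-complete. Moreover, the following are equivalent.*

1. *Some refutation system replaces native solving.*
2. *Some propositional proof system replaces native solving.*
3. *$\mathrm{Nat}(\mathcal O^*)$ replaces native solving, for some tractable ontology $\mathcal O^*$.*
4. *There is a qp-complete disjoint NP pair.*

*Proof.* $(\Rightarrow)$ Let $Q$ be any refutation system that replaces native solving, and let $(A,B)$ be a disjoint NP pair. Take $\mathcal O$ and $\mathcal P_w$ from Theorem 1, and let $\tau$ be the translation for $\mathcal O$. Let $\ell$ be the size bound of Theorem 1(3), and $\ell'$ the resulting bound on the size of $Q$-refutations. Both are quasi-polynomial in $|w|$. The map
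$$w\mapsto\big(\tau(\mathcal P_w,1^\ell),1^{\ell'}\big)$$
reduces $(A,B)$ to the canonical pair of $Q$.

$(\Leftarrow)$ Let $Q$ be closed under adding clauses and have a qp-complete canonical pair. For a tractable $\mathcal O$, take a reduction from the canonical pair of $\mathrm{Nat}(\mathcal O)$ to that of $Q$. We may assume it always returns a well-formed pair. Let $(\varphi,1^{\ell'})$ be its value on $(\mathcal P,1^\ell)$. Let $\psi$ be a Cook–Levin formula, on variables not in $\varphi$, that is satisfiable exactly when $(\mathcal P,\mathcal O)$ has a model. Put $\tau(\mathcal P,1^\ell)=\varphi\wedge\psi$.

If there is a model, both conjuncts are satisfiable. If there is none, $\psi$ is unsatisfiable. If there is a native refutation of size at most $\ell$, then $\varphi$ has a $Q$-refutation of size at most $\ell'$. This bound is quasi-polynomial, because the reduction writes it in unary. Closure under adding clauses gives the required refutation of $\varphi\wedge\psi$.

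We turn to the equivalences. The first argument proves (1) ⇒ (4). Theorem 2 and transitivity give (2) ⇒ (3), and (3) ⇒ (1) is immediate.

For (4) ⇒ (2), we use a standard construction (cf. Glaßer et al. 2007). Let $(A,B)$ be qp-complete, and let $\psi_w$ be a Cook–Levin formula for $w\in B$. A $Q$-refutation of $\varphi$ is either a resolution refutation, or a string $w$ with a witness of $w\in A$ such that $\varphi$ contains all clauses of $\psi_w$. This system is sound and closed under adding clauses. The map $w\mapsto(\psi_w,1^\ell)$, for a suitable polynomial $\ell$, reduces $(A,B)$ to its canonical pair. So $Q$ replaces native solving. ∎

Thus, unless a qp-complete pair exists, every SAT, normal ASP or pseudo-Boolean solver fails to match native refutations over some tractable ontology, whatever quasi-polynomial translation is used. Under the same hypothesis, there is no strongest tractable ontology.

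### 6.2 Finding Refutations

The strength of native refutations limits what any search procedure can guarantee.

**Theorem 4.** *The following are equivalent.*

1. *For each tractable $\mathcal O$, some algorithm decides whether $(\mathcal P,\mathcal O)$ has an MKNF model, and runs in time quasi-polynomial in $|\mathcal P|+\ell$ whenever there is a native refutation of size $\ell$.*
2. *Every disjoint NP pair can be separated in quasi-polynomial time.*

*Proof.* Assume (1). To separate $(A,B)$, run the algorithm on $\mathcal K_w$ for the time guaranteed when $w\in A$. Accept exactly if it reports that there is no model.

Assume (2), and take a separator for the canonical pair of $\mathrm{Nat}(\mathcal O)$. Interleave exhaustive model search with runs of the separator on $(\mathcal P,1^\ell)$ for $\ell=1,2,\dots$. If the separator accepts, report that there is no model. ∎

Condition (2) would place $\mathrm{NP}\cap\mathrm{coNP}$, and with it integer factoring, in quasi-polynomial time. For DPLL search, which produces tree-like refutations, there is no such obstacle.

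**Proposition 1.** *Fix a tractable $\mathcal O$. If $(\mathcal P,\mathcal O)$ has a tree-like native refutation of size $\ell\ge2$, then a native refutation can be found in time $|\mathcal P|^{O(\log\ell)}$.*

*Proof.* We first test in polynomial time whether a partial assignment $\alpha$ contains a nogood. Only entailment and loop nogoods are too numerous to list. By monotonicity, it suffices to let $S$ be all true ontology atoms for positive entailment nogoods, and all false ontology atoms otherwise.

For loop nogoods, start with $L=\mathbf{KA}(\mathcal K)$. Repeatedly delete an atom if it heads a rule $r$ with $body^+(r)\cap L=\emptyset$ and $\mathbf F\beta(r)\notin\alpha$, or if it is an ontology atom entailed by $OB_{\mathcal O,\mathbf{KA}(\mathcal O)\setminus(S\cup L)}$. Every set that yields a loop nogood within $\alpha$ remains a subset of $L$. So such a nogood exists exactly when the final $L$ contains a true atom.

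Now use the search of Beame and Pitassi (1996). The call $\mathit{Search}(\alpha,d)$ succeeds if $\alpha$ contains a nogood. Otherwise, if $d>0$, it looks for an unassigned literal $\sigma$ for which $\mathit{Search}(\alpha\cup\{\sigma\},d-1)$ succeeds, and continues with $\mathit{Search}(\alpha\cup\{\overline\sigma\},d)$. In all other cases it fails.

A successful call builds a decision tree with a nogood on each branch, and hence a refutation when $\alpha=\emptyset$. The call succeeds whenever such a tree with fewer than $2^{d+1}$ leaves exists, because the smaller subtree has fewer than $2^d$ leaves and extending $\alpha$ never enlarges the tree. It takes time $|\mathcal P|^{O(d+1)}$. Try $d=0,1,\dots$ in turn. ∎

Consequently, Theorem 1 fails for tree-like refutations unless every disjoint NP pair is separable in quasi-polynomial time. Under that hypothesis, the reuse of learned nogoods is essential.

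In the other direction, conflict analysis that can count removes the quasi-polynomial overhead.

**Corollary 1.** *If native refutations use cutting planes in place of resolution, then Theorems 1–4 hold with all quasi-polynomial bounds replaced by polynomial ones.*

*Proof.* Omit the rules (R4). Cutting planes polynomially simulates resolution, and refutes (W1) and (W2) in polynomial size (Cook et al. 1987). All other steps of the construction are polynomial, and the remaining proofs only compose bounds. ∎

In this version, condition (4) of Theorem 3 is exactly the negation of the conjecture DisjNP of Pudlák (2017).

## 7 Related and Future Work

The closest work is that of Robere et al. (2018), who model SMT solvers by resolution with theory lemmas. They obtain the strength of Frege systems from equality reasoning when the solver may introduce new literals. Buss and Thapen (2021) show that redundancy rules without new variables attain the canonical pair of extended resolution. Theorem 2 reaches every proof system, using only resolution and a fixed set of variables. The price is an ontology that depends on the system, and a quasi-polynomial re-encoding.

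Bessiere et al. (2009) show that unit propagation on a small CNF cannot reproduce every polynomial-time propagator. Theorem 3 concerns complete refutations, arbitrary targets and translations of whole instances, and it identifies the exact hypothesis needed at that generality. Our construction also applies to constraint solvers that learn clauses, since the constraint $f_u(S)=0$ has a polynomial-time domain-consistent propagator.

The connection between simulations and canonical pairs is due to Razborov (1994), Pudlák (2003), and Pitassi and Santhanam (2010). Splitting a monotone function by Hamming weight recalls the slice functions of Berkowitz (1982). Computations are encoded in fixed ontologies by Lutz and Wolter (2017) and Hernich et al. (2017). To our knowledge, the new steps are the two-sided decoding of Definition 4 and the use of shifted codewords to turn its nogoods into pigeonhole clauses.

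Three questions remain. The first is whether the overhead can be made polynomial for resolution, where its only superpolynomial source is Lemma 5. As it stands, the hypothesis that no qp-complete pair exists is formally stronger than DisjNP. The second is how much of this strength is available from natural ontologies, since ours are non-Horn and their reasoners have polynomial running times of high degree. The third is the comparison with systems such as DLVHEX when they keep the same ontology and reasoner. We prove no separation from them: a solver that can learn the nogoods used in Theorem 1 has the same short refutations.

## 8 Conclusion

Every propositional proof system is effectively simulated, with quasi-polynomial overhead, by resolution on the completion nogoods of tight normal HMKNF-KBs over some tractable ontology. A polynomial bound on the reasoner therefore does not confine conflict-driven solving to the strength of any fixed proof system, unless there is a qp-complete disjoint NP pair. The existence of such a pair is exactly the condition under which translation to a single target can replace native solving at quasi-polynomial cost.
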